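# A Short Proof that Uniformity of Monotone Distributions on Real Cubes is Testable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adamaszek, Czumaj, and Sohler (SODA 2010) proved that a monotone distribution on $[0,1]^n$ that is $\varepsilon$-far from uniform has expected coordinate sum at least $\frac n2+\frac\varepsilon2$. They deduced that $\mathcal O(n/\varepsilon^2)$ samples distinguish such a distribution from the uniform one. The first step takes two inductions on the dimension, and the second relies on Feige's small-deviation inequality.

We derive both results from one inequality, whose proof is a telescoping sum. A limit of this inequality is the bound on the expectation, with its sharp constant. The same inequality, combined with Markov's, shows that a single round of the original tester on $s$ samples errs with probability at most $e^{-s\varepsilon^2/(20n)}$. The proof also applies directly to discrete grids.

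## 1 Introduction.

No finite number of samples distinguishes the uniform distribution on a real cube from every distribution that is far from it in total variation distance. The situation changes if the unknown density is promised to be monotone. Adamaszek, Czumaj, and Sohler [1], extending work of Rubinfeld and Servedio [9] on the Boolean cube, showed that the number of samples can then be taken linear in the dimension. The purpose of this paper is to give a short, self-contained proof of their theorem.

### 1.1 Monotonicity and $\varepsilon$-farness.

Integrals are taken over $[0,1]^n$ with respect to Lebesgue measure, and $0<\varepsilon\le1$. We write $\boldsymbol x\wedge\boldsymbol y$ for the coordinatewise minimum of two points, and $a_+$ for $\max\{a,0\}$.

**Definition 1.** *Call $g:[0,1]^n\to\mathbb R$* monotone *if it is nondecreasing in each coordinate, and call a distribution* monotone *if it has a monotone density.*

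**Definition 2.** *A distribution with density $f$ is* $\varepsilon$-far from uniform *when $\frac12\int|f-1|\ge\varepsilon$.*

A tester sees independent samples from an unknown monotone distribution $\mathfrak D$. It should accept if $\mathfrak D$ is uniform and reject if $\mathfrak D$ is $\varepsilon$-far from uniform.

### 1.2 Earlier proofs treat the mean and the tail separately.

The testers of [1] and [9] both examine the average of $\|\boldsymbol x\|_1$ over the sample, and both analyses have two parts.

The first part shows that $\varepsilon$-farness raises the mean of $\|\boldsymbol x\|_1$ by at least $\varepsilon/2$. For $\{0,1\}^n$ this is an isoperimetric inequality from [9]. For $[0,1]^n$, the proof in [1] considers the discrete cube spanned by each pair of points. One induction compares the diagonals of such a cube with its edges, and another evaluates the integral of the edge terms.

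The second part shows that a small sample detects this shift. This is not immediate, because the coordinates of a sample point are dependent, and $\|\boldsymbol x\|_1$ can have variance of order $n^2$. Rubinfeld and Servedio reject whenever they see an extreme point, which leads to the bound $\mathcal O(n\log(n/\varepsilon)/\varepsilon^2)$. The recent tester of Lee et al. [5] for unate distributions uses the same device.

The logarithm is removed in [1] by a theorem of Feige [2]: a sum of $s$ independent nonnegative variables with means at most $1$ is below $s+\frac1{12}$ with probability at least $\frac1{13}$. Twenty repetitions then amplify this probability. Sharp forms of Feige's theorem, with much shorter proofs, were found in 2026 [3, 7]; see [6] for a self-contained account. Substituting these into [1] gives the simplest earlier proof of the $\mathcal O(n/\varepsilon^2)$ bound that we know of. It still needs the whole first part and a separate small-deviation theorem.

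### 1.3 Main contribution: One inequality for the mean and the tail.

We analyze a product of the coordinates in place of their sum. For an integer $m\ge1$, let

$$p_m(\boldsymbol x)\;=\;\prod_{i=1}^n\Big(1-\frac{2x_i-1}{m}\Big).$$

This function is nonnegative and $\int p_m=1$. We show that its expectation is at most $1-\varepsilon/m$ under every monotone distribution that is $\varepsilon$-far from uniform. Letting $m\to\infty$ gives the shift of the mean. For $m$ of order $n/\varepsilon$, the inequality bounds an exponential moment of $\|\boldsymbol x\|_1$, so Markov's inequality finishes the analysis of the tester. This recovers Theorems 3.1, 3.2, 4.1, and 5.1 of [1], whose numbering we keep, without induction, truncation, variance estimates, or Feige's theorem.

The ingredients have well-known sources. Comparing the values of a function at two independent points is also the starting point of [1]. Joining the points by a path that changes a few coordinates at a time is the standard hybrid, or canonical path, argument, used on the Boolean cube in [9]. Splitting the coordinates into $m$ random blocks is an idea from Peres's work on noise stability [8]. Passing from an exponential moment to a tail bound is Chernoff's method. The step that we have not found elsewhere is to take minima of consecutive points of the path and read off the bound for $p_m$.

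## 2 Warm-up: The minimum of two random points.

The case $m=1$ shows where the product comes from; it is not needed later. The minimum of two independent uniform numbers in $[0,1]$ has density $2(1-x)$. Hence, for independent uniform points $\boldsymbol X,\boldsymbol Y\in[0,1]^n$, the point $\boldsymbol X\wedge\boldsymbol Y$ has density $p_1$. If $f$ is a monotone density that is $\varepsilon$-far from uniform, then monotonicity and Jensen's inequality give

$$\int fp_1=\mathbf E\,f(\boldsymbol X\wedge\boldsymbol Y)\le\mathbf E\min\{f(\boldsymbol X),f(\boldsymbol Y)\}\le\mathbf E\min\{f(\boldsymbol X),1\}\le1-\varepsilon .$$

The factors of $p_1$ fluctuate too much to give an efficient test. In Section 4 we move from $\boldsymbol X$ to $\boldsymbol Y$ in $m$ steps, which brings every factor within $1/m$ of $1$.

## 3 Analysis of the uniformity tester.

The structural result is the following. Inequality (3.2) is the main theorem of [1].

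**Theorem 3.1.** *Suppose that $\mathfrak D$ is monotone on $[0,1]^n$ and $\varepsilon$-far from uniform. Then, for every integer $m\ge1$,*

$$\mathbf E_{\mathfrak D}[p_m(\boldsymbol x)]\;\le\;1-\frac\varepsilon m. \tag{3.1}$$

*Moreover,*

$$\mathbf E_{\mathfrak D}[\|\boldsymbol x\|_1]\;\ge\;\frac n2+\frac\varepsilon2 . \tag{3.2}$$

We prove this in Section 4. First we apply it to a single round of the algorithm from [1].

> **One-round tester** $(s)$**:**
>
> - Take independent samples $\boldsymbol x_1,\dots,\boldsymbol x_s$ from $\mathfrak D$.
> - If $\sum_{j=1}^s\|\boldsymbol x_j\|_1\ge s\big(\frac n2+\frac\varepsilon4\big)$, **Reject**.
> - Otherwise, **Accept**.

Fix $m=\lceil4n/\varepsilon\rceil$. Since $4n/\varepsilon\le m\le5n/\varepsilon$,

$$\frac{ns}{m^2}-\frac{s\varepsilon}{2m}\;\le\;-\frac{s\varepsilon}{4m}\;\le\;-\frac{s\varepsilon^2}{20n}. \tag{3.3}$$

Let $x_{ji}$ be the $i$-th coordinate of $\boldsymbol x_j$, and put $u_{ji}=(2x_{ji}-1)/m$ and $U=\sum_{j,i}u_{ji}$. The tester rejects exactly when $U\ge s\varepsilon/(2m)$. We have $|u_{ji}|\le\frac1m\le\frac14$, and $u\le u^2+\ln(1+u)$ for $|u|\le\frac12$. Therefore, for either choice of sign,

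$$e^{\pm U}\;\le\;e^{ns/m^2}\prod_{j,i}(1\pm u_{ji}). \tag{3.4}$$

The two signs control the two kinds of error.

**Lemma 3.1.** *The uniform distribution is rejected with probability at most $e^{-s\varepsilon^2/(20n)}$.*

*Proof.* The $u_{ji}$ are independent with mean zero, so $\prod_{j,i}(1+u_{ji})$ has mean $1$. By Markov's inequality and (3.4),

$$\mathbf{Pr}\Big[U\ge\frac{s\varepsilon}{2m}\Big]\;\le\;e^{-s\varepsilon/(2m)}\,\mathbf E[e^{U}]\;\le\;\exp\Big(\frac{ns}{m^2}-\frac{s\varepsilon}{2m}\Big).$$

Now apply (3.3). □

**Lemma 3.2.** *A monotone distribution that is $\varepsilon$-far from uniform is accepted with probability at most $e^{-s\varepsilon^2/(20n)}$.*

*Proof.* By (3.1) and the independence of the samples, $\prod_{j,i}(1-u_{ji})=\prod_jp_m(\boldsymbol x_j)$ has mean at most $(1-\varepsilon/m)^s\le e^{-s\varepsilon/m}$. By Markov's inequality and (3.4),

$$\mathbf{Pr}\Big[U<\frac{s\varepsilon}{2m}\Big]\;\le\;e^{s\varepsilon/(2m)}\,\mathbf E[e^{-U}]\;\le\;\exp\Big(\frac{ns}{m^2}-\frac{s\varepsilon}{2m}\Big).$$

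Again apply (3.3). □

**Theorem 3.2.** *With $s=\lceil40n/\varepsilon^2\rceil$ samples, the one-round tester distinguishes the uniform distribution on $[0,1]^n$ from every monotone distribution that is $\varepsilon$-far from it, with error probability less than $\frac14$.*

*Proof.* By Lemmas 3.1 and 3.2, each kind of error has probability at most $e^{-2}<\frac14$. □

**Remark.** The twenty-round algorithm of [1], which rejects if any round rejects, is covered as well. By Lemma 3.2 it accepts an $\varepsilon$-far monotone distribution with probability at most $e^{-40}$. For the uniform distribution one can use Hoeffding's inequality [4], as in [1]: a sum of $N$ independent $[0,1]$-valued variables exceeds its mean by at least $a>0$ with probability at most $e^{-2a^2/N}$. Taking $N=ns$ and $a=s\varepsilon/4$ bounds the total rejection probability by $20e^{-5}<\frac14$.

## 4 The telescoping inequality and the proof of Theorem 3.1.

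Theorem 3.1 is the case $g=f-1$ of the next theorem, where $f$ is the density of $\mathfrak D$. Indeed, $\int|f-1|\ge2\varepsilon$, while $\int p_m=1$ and $\int\|\boldsymbol x\|_1=\frac n2$.

**Theorem 4.1.** *Let $g:[0,1]^n\to\mathbb R$ be monotone, with $\int g=0$. Then, for every integer $m\ge1$,*

$$-m\int g\,p_m\;\ge\;\frac12\int|g| . \tag{4.1}$$

*Consequently,*

$$\int\|\boldsymbol x\|_1\,g(\boldsymbol x)\;\ge\;\frac14\int|g| . \tag{4.2}$$

*Proof.* Choose $\boldsymbol X,\boldsymbol Y\in[0,1]^n$ and times $\tau_1,\dots,\tau_n\in\{1,\dots,m\}$, all uniformly and independently. Starting at $\boldsymbol X$, replace the coordinate $X_i$ by $Y_i$ at time $\tau_i$. This gives a path

$$\boldsymbol X=\boldsymbol Z_0,\ \boldsymbol Z_1,\ \dots,\ \boldsymbol Z_m=\boldsymbol Y,$$

each point of which is uniformly distributed.

For $1\le t\le m$, the point $\boldsymbol Z_{t-1}\wedge\boldsymbol Z_t$ has density $p_m$. Indeed, its coordinates are independent, since the $i$-th depends only on $(X_i,Y_i,\tau_i)$. That coordinate is $\min\{X_i,Y_i\}$ if $\tau_i=t$ and is uniform otherwise, so its density is

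$$\frac1m\cdot2(1-x_i)+\Big(1-\frac1m\Big)\;=\;1-\frac{2x_i-1}{m}.$$

Next,

$$\sum_{t=1}^m\Big(g(\boldsymbol Z_{t-1})-g(\boldsymbol Z_{t-1}\wedge\boldsymbol Z_t)\Big)\;\ge\;\big(g(\boldsymbol X)-g(\boldsymbol Y)\big)_+ , \tag{4.3}$$

because, by monotonicity, the $t$-th term is both nonnegative and at least $g(\boldsymbol Z_{t-1})-g(\boldsymbol Z_t)$.

Take expectations in (4.3), using $\int g=0$. The left side gives $-m\int gp_m$. By Jensen's inequality in $\boldsymbol Y$, the right side gives at least $\mathbf E[g(\boldsymbol X)_+]=\frac12\int|g|$. This proves (4.1).

Finally, expanding the product shows that $m(1-p_m(\boldsymbol x))\to2\|\boldsymbol x\|_1-n$ uniformly on the cube as $m\to\infty$. Since $\int g=0$, the left side of (4.1) equals $\int g\cdot m(1-p_m)$ and tends to $2\int\|\boldsymbol x\|_1\,g(\boldsymbol x)$. This proves (4.2). □

The extremal example from [1], $g(\boldsymbol x)=\operatorname{sgn}(x_1-\frac12)$, gives equality in (4.2), and also in (4.1) for every $m$.

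## 5 Extension to finite grids.

In [1], grids are handled by embedding them in the real cube. The proof above applies to them directly. Here integrals and densities refer to the uniform probability measure on the grid.

**Theorem 5.1.** *For every integer $k\ge1$, uniformity of a monotone distribution on $\{0,1,\dots,k\}^n$ can be tested with $\lceil40n/\varepsilon^2\rceil$ samples and error probability less than $\frac14$.*

*Proof.* Sections 3 and 4 used three properties of the function $z(x)=2x-1$: it has mean zero, $|z|\le1$, and $1-z$ is the density of the minimum of two independent uniform values. On $\{0,\dots,k\}$, the function $z(x)=\frac{2x-k}{k+1}$ has the same properties. The first two are clear, and the minimum equals $x$ with probability

$$\frac{(k+1-x)^2-(k-x)^2}{(k+1)^2}\;=\;\frac{1-z(x)}{k+1}.$$

Thus (4.1) and (3.1) hold with $p_m(\boldsymbol x)=\prod_i(1-z(x_i)/m)$. Lemmas 3.1 and 3.2, with $u_{ji}=z(x_{ji})/m$, then apply to the tester that rejects when $U\ge s\varepsilon/(2m)$, that is, when

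$$\sum_{j=1}^s\|\boldsymbol x_j\|_1\;\ge\;s\Big(\frac{kn}2+\frac{(k+1)\varepsilon}4\Big).\qquad\square$$

Letting $m\to\infty$ also recovers the bound $\mathbf E_{\mathfrak D}[\|\boldsymbol x\|_1]\ge\frac{kn}2+\frac{(k+1)\varepsilon}2$ of [1] for monotone distributions on the grid that are $\varepsilon$-far from uniform.

## 6 Concluding remarks.

Monotonicity enters the proof only in (4.3), and the only probabilistic inequalities needed for the four theorems are those of Jensen and Markov. The argument also shows that repetition is unnecessary at any confidence level: for $0<\delta<1$, one round with $\lceil20n\ln(1/\delta)/\varepsilon^2\rceil$ samples errs with probability at most $\delta$. We have not revisited the lower bound of $\Omega(n/\log^2n)$ samples, which is proved in [9] and transferred to the real cube in [1].
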